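# A short proof of stability for topological signatures of metric trees through graph approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandaele, Rieck, Saeys and De Bie bounded the bottleneck distance between the 0-dimensional persistence diagram of a Lipschitz function on a *metric tree* and that of an approximating function on a weighted graph. We give a shorter proof of their theorem. Its only geometric ingredient is that every point of a path lies within half the path's length of one of its ends. Its only external ingredient is the algebraic stability theorem. The argument applies to every *length space*, provided that both diagrams are defined, as they are for a compact space and a finite graph. It also halves the coefficient of the maximal edge weight. Two examples show that the resulting bound is optimal for all positive values of its parameters, already for trees.

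*Keywords:* Topological data analysis, Persistent homology, Stability, Proximity graphs, Metric trees, Length spaces

## 1. Introduction

Tree-shaped data are often represented by a graph, such as a nearest neighbor graph or a minimum spanning tree. Filtering this graph by a suitable function gives a *persistence diagram* that records leaves and branchings. To trust such a signature, one needs to know that it is close to the diagram of the underlying space.

The main theorem of Vandaele et al. [11, Th. 2.2] provides this guarantee. Let $X$ be a metric tree, and let $G$ be a positively weighted graph with maximal edge weight $w_{\max}$. Suppose that they are related by an $\epsilon$-correspondence, along which a $c$-Lipschitz function $f$ on $X$ and a function $g$ on the nodes of $G$ differ by at most $\epsilon_f$. Then

$$d_{\mathrm b}\big(\mathrm{Dgm}_0(f),\mathrm{Dgm}_0(g)\big)\le c\max\left\{\frac{\epsilon}{2},w_{\max}\right\}+c\epsilon+\epsilon_f. \tag{1}$$

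The original proof compares a path in $G$ with the unique arc between two possibly distant points of $X$, and this is where it needs the geometry of trees. We instead cut paths into small steps first. A single step can be handled by the triangle inequality, and the tree structure is then no longer needed.

### 1.1. Contributions

- We give a short proof of (1). It covers every length space for which the two diagrams are defined, and it replaces $w_{\max}$ in (1) by $(w_{\max}-\epsilon)/2$ (Theorem 2.1).
- We deduce bounds for the *eccentricity* and the *normalized centrality* on compact length spaces and finite graphs (Corollary 2.1).
- We show that the new bound is optimal for all positive parameter values, even for finite trees and finite graphs (Section 3).

### 1.2. Background on persistent homology

A *length space*, or path metric space, is a metric space $(X,d_X)$ in which the distance between two points is the infimum of the lengths of the paths joining them. Metric trees are length spaces by definition [11, Def. 2.1].

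Graphs are connected and have positive edge weights. The node set $V(G)$ carries the shortest path metric $d_G$. We write $w_{\max}$ for the supremum of the edge weights, taken to be $0$ if there are no edges. We assume that it is finite, since the bounds are otherwise vacuous.

**Definition 1.1.** A *correspondence* is a set $C\subseteq X\times V(G)$ that projects onto both factors. If $(x,u)\in C$, we call $x$ and $u$ *partners*. We call $C$ an *$\epsilon$-correspondence* if $|d_X(x,y)-d_G(u,v)|\le\epsilon$ for all $(x,u),(y,v)\in C$.

Given $f:X\to\mathbb R$ and $g:V(G)\to\mathbb R$, let $X_t:=\{x\in X: f(x)\le t\}$, and let $G_t$ be the subgraph induced by the nodes with $g\le t$. We write "$x\sim y$ in $X_t$" if a path in $X_t$ joins $x$ to $y$, and likewise for $G_t$. Over a fixed field, $H_0(X_t)$ and $H_0(G_t)$ are the vector spaces whose bases are the path components. With the *structure maps* induced by inclusion, they form *persistence modules* $H_0(X_\bullet)$ and $H_0(G_\bullet)$.

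A module $U$ is *q-tame* if $U_s\to U_t$ has finite rank whenever $s<t$. This is the standard condition under which its persistence diagram is defined. We denote the diagrams of our two modules by $\mathrm{Dgm}_0(f)$ and $\mathrm{Dgm}_0(g)$. The *bottleneck distance* $d_{\mathrm b}$ is the infimum, over bijections between two diagrams (each including the diagonal), of the supremum of the $\ell^\infty$-displacements.

**Definition 1.2.** A *$\delta$-interleaving* between modules $U$ and $W$ consists of linear maps $\varphi_t:U_t\to W_{t+\delta}$ and $\psi_t:W_t\to U_{t+\delta}$, for $t\in\mathbb R$, that commute with the structure maps, and for which $\psi_{t+\delta}\varphi_t$ and $\varphi_{t+\delta}\psi_t$ are the structure maps from $t$ to $t+2\delta$.

We use one result without proof. It is due to Chazal et al. [3,4], and appears in the following form in [5, Th. 2.3].

**Theorem 1.1 (Algebraic stability).** *If two q-tame persistence modules are $\delta$-interleaved, then the bottleneck distance between their diagrams is at most $\delta$.*

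### 1.3. Related work

*The original proof.* The closest work is [11], which contains the only earlier proof of (1) that we know of. From it we keep the plan of transferring connectivity in both directions along the correspondence [11, Th. 2.1]. In one direction, [11] projects points onto an arc of the tree and uses an identity for distances in a tripod. In the other, it argues by contraposition, locating an edge that jumps over an extremum of $f$ on the arc. It then passes to a geometric realization of $G$, constructs continuous maps between merge trees, and applies a theorem of Morozov et al. [8]. Our proof uses none of these constructions, and Theorem 1.1 takes the place of the theorem from [8].

*Interleavings from correspondences.* Letting a correspondence and its transpose induce an interleaving is a method of Chazal, de Silva and Oudot [5, Prop. 4.2]. The last paragraph of our proof is its elementary 0-dimensional analogue.

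*Reeb graphs.* Subdividing a path, transferring the subdivision points, and reconnecting them is a familiar device in metric geometry. Bauer, Ge and Wang [1] use it for Reeb graphs. Building on their functional distortion distance, Dey, Shi and Wang [7] obtain Gromov–Hausdorff stability for distance functions on metric graphs, and Solomon [10] considers functions on metric simplicial complexes. These works compare two continuous spaces, rather than a space and the node filtration of a graph.

*Rips-based approximations.* Chazal et al. [6] approximate the 0-dimensional persistence of Lipschitz functions on Riemannian manifolds through Rips graphs. Related results include [2, Lemma 3.3], which inspired (1), and the persistent Latschev theorem of Oudot and Waas [9]. They concern Rips constructions, at scales restricted by the convexity radius or curvature of the space.

## 2. Stability through graph approximations

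Section 2.1 contains the theorem and its complete proof. In Section 2.2, we apply it to the two signatures studied in [11].

### 2.1. A stability result for length spaces

**Theorem 2.1.** *Let $(X,d_X)$ be a length space, $G$ a connected positively weighted graph, and $C$ an $\epsilon$-correspondence between them. Let $f:X\to\mathbb R$ be $c$-Lipschitz, and let $g:V(G)\to\mathbb R$ satisfy $|f(x)-g(u)|\le\epsilon_f$ for all $(x,u)\in C$. Put*

$$\Delta:=\epsilon_f+\frac c2\max\{3\epsilon,\ \epsilon+w_{\max}\}.$$

*Then $H_0(X_\bullet)$ and $H_0(G_\bullet)$ are $\delta$-interleaved for every $\delta>\Delta$. In particular, if both are q-tame, then*

$$d_{\mathrm b}\big(\mathrm{Dgm}_0(f),\mathrm{Dgm}_0(g)\big)\le\Delta .$$

**Proof.** Fix $\delta>\Delta$, and choose $\eta>0$ with $\Delta+c\eta\le\delta$. In both $X$ and $G$, two points at distance at most $r$ are joined by a path of length at most $r+\eta$. Hence:

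$(\ast)$ *Two points at distance at most $r$ are joined by a path, each point (or node) of which is within $(r+\eta)/2$ of one of them.*

Let $(x,u),(y,v)\in C$ and $t\in\mathbb R$.

**(a)** *If $x\sim y$ in $X_t$, then $u\sim v$ in $G_{t+\delta}$.* By subdividing the path and choosing a partner for each intermediate point, it suffices to treat $x,y\in X_t$ with $d_X(x,y)\le\eta$. Then $d_G(u,v)\le\epsilon+\eta$. Join $u$ to $v$ as in $(\ast)$, and let $p$ be a node of this path, say with $d_G(u,p)\le\epsilon/2+\eta$. A partner $q$ of $p$ satisfies $d_X(x,q)\le3\epsilon/2+\eta$, so

$$g(p)\le f(q)+\epsilon_f\le t+c\left(\tfrac{3\epsilon}{2}+\eta\right)+\epsilon_f\le t+\delta.$$

**(b)** *If $u\sim v$ in $G_t$, then $x\sim y$ in $X_{t+\delta}$.* By choosing a partner for each intermediate node, it suffices to treat nodes $u,v$ of $G_t$ that are equal or adjacent. Then $d_X(x,y)\le\epsilon+w_{\max}$. Join $x$ to $y$ as in $(\ast)$, and let $q$ be a point of this path, say with $d_X(x,q)\le(\epsilon+w_{\max}+\eta)/2$. Then

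$$f(q)\le g(u)+\epsilon_f+c\,d_X(x,q)\le t+\epsilon_f+\tfrac c2(\epsilon+w_{\max}+\eta)\le t+\delta.$$

Write $[\,\cdot\,]$ for path components. By (a) and (b), which include the cases $x=y$ and $u=v$, the rules

$$\varphi_t[x]:=[u],\qquad\psi_t[u]:=[x],\qquad\text{where }(x,u)\in C,$$

give well-defined linear maps $\varphi_t:H_0(X_t)\to H_0(G_{t+\delta})$ and $\psi_t:H_0(G_t)\to H_0(X_{t+\delta})$. The rules do not depend on $t$, so these maps commute with the structure maps. Their composites send $[x]$ to $[x]$ and $[u]$ to $[u]$. They therefore form a $\delta$-interleaving, and the bound follows from Theorem 1.1 as $\delta\downarrow\Delta$. □

**Remark 2.1.** The right-hand side of (1) equals $\epsilon_f+c\max\{3\epsilon/2,\ \epsilon+w_{\max}\}$, which is at least $\Delta$. Thus Theorem 2.1 implies (1), and is strictly stronger when $c>0$ and $w_{\max}>\epsilon/2$. An extension to length spaces was anticipated in [11, Remark 2.2], under a bound on $\epsilon$ in terms of the convexity radius. No such bound is needed.

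**Remark 2.2.** The q-tameness condition only ensures that the diagrams in (1) exist. It holds for the tame functions considered in [11], and it is automatic when $G$ is finite and $X$ is compact. For $G$ this is clear. For $X$, let $s<t$, and choose $r>0$ with $cr\le t-s$. Finitely many open $r$-balls centered in $X_s$ cover the compact set $X_s$. Each of them lies in $X_t$, and is path connected because $X$ is a length space. Hence $H_0(X_s)\to H_0(X_t)$ has finite rank.

### 2.2. Eccentricity and normalized centrality

Following [11], let $\mathcal E_X:=\max_{y\in X}d_X(\cdot,y)$ be the *eccentricity*, and let $\mathscr C_X:=(\mathcal E_X^{\max}-\mathcal E_X)/R$ be the *normalized centrality*, where $R:=\mathcal E_X^{\max}-\mathcal E_X^{\min}$. For a tree, $R$ is the radius. Define $\mathcal E_G$ and $\mathscr C_G$ in the same way on $V(G)$. The following sharpens [11, Cor. 2.1].

**Corollary 2.1.** *Let $X$ be a compact length space and $G$ a finite connected positively weighted graph, related by an $\epsilon$-correspondence $C$. Then*

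$$d_{\mathrm b}\big(\mathrm{Dgm}_0(-\mathcal E_X),\mathrm{Dgm}_0(-\mathcal E_G)\big)\le\tfrac12\max\{5\epsilon,\ 3\epsilon+w_{\max}\}.$$

*If neither eccentricity function is constant, then also*

$$d_{\mathrm b}\big(\mathrm{Dgm}_0(\mathscr C_X),\mathrm{Dgm}_0(\mathscr C_G)\big)\le\tfrac1{2R}\max\{7\epsilon,\ 5\epsilon+w_{\max}\}.$$

**Proof.** The function $\mathcal E_X$ is $1$-Lipschitz, and $|\mathcal E_X(x)-\mathcal E_G(u)|\le\epsilon$ for $(x,u)\in C$. Theorem 2.1 gives the first bound.

The maxima of the two eccentricities also differ by at most $\epsilon$, as do their minima. For $(x,u)\in C$ and $\lambda:=\mathscr C_G(u)\in[0,1]$, we have

$$R\,(\mathscr C_X(x)-\lambda)=(1-\lambda)\mathcal E_X^{\max}+\lambda\mathcal E_X^{\min}-\mathcal E_X(x).$$

The analogous right-hand side for $G$ and $u$ is zero, so this one has absolute value at most $2\epsilon$. Now apply Theorem 2.1 with $c=1/R$ and $\epsilon_f=2\epsilon/R$. □

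## 3. Examples

The following examples are not needed for the proof. They show that neither step (a) nor step (b) can be improved.

**Proposition 3.1.** *Fix $c,\epsilon,\epsilon_f,w>0$. Among all instances of Theorem 2.1 in which $X$ is a finite metric tree, $G$ is finite, and $w_{\max}\le w$, the supremum of the bottleneck distance is $\epsilon_f+\frac c2\max\{3\epsilon,\epsilon+w\}$.*

**Proof.** Theorem 2.1 gives the upper bound. For the lower bound, rescale the functions so that $c=1$. Let $0<\eta\le w$, and let $L$ be large. By a *grid* on an interval, we mean the path graph on a finite subset containing both ends, with gaps at most $\eta$ and edges weighted by their lengths.

We construct two instances, each with an $(\epsilon+2\eta)$-correspondence along which the functions differ by at most $\epsilon_f+3\eta$. Their bottleneck distances will be $\epsilon_f+(\epsilon+w)/2$ and $\epsilon_f+3\epsilon/2$. Applying the constructions to $\epsilon-2\eta$ and $\epsilon_f-3\eta$, and letting $\eta\downarrow0$, then proves the claim. In both instances, the off-diagonal points of $\mathrm{Dgm}_0(f)$ are $(-L,\infty)$ and $(-L,0)$.

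*A shortcut.* Let $X=[-L,L]$, $f(x)=-|x|$, and $a=(\epsilon+w)/2$. Let $G$ be a grid on $X$ containing $0$ and $\pm a$, with an extra edge of weight $w$ between $-a$ and $a$. This edge shortens distances by at most $2a-w=\epsilon$. Hence $C=\{(x,u):|x-u|\le\eta\}$ and $g=f-\epsilon_f$ have the required properties. The off-diagonal points of $\mathrm{Dgm}_0(g)$ are $(-L-\epsilon_f,\infty)$ and $(-L-\epsilon_f,-a-\epsilon_f)$. For large $L$, the bottleneck distance is $\epsilon_f+a$.

*A detour.* Let $X=([-L,L]\times\{0\})\cup(\{0\}\times[0,3\epsilon/2])$ with the $\ell^1$ metric, and let $f(x_1,x_2)=x_2-|x_1|$. For $y\in Y:=[-L-\epsilon/2,L+\epsilon/2]$, let $\tau(y)$ be the nearest point of $[-\epsilon/2,\epsilon/2]$, and put

$$\pi(y):=\left(y-\tau(y),\ \tfrac{3\epsilon}{2}-3|\tau(y)|\right).$$

This is a $3$-Lipschitz map of $Y$ onto $X$, which walks up and down the vertical branch. For $y,y'\in Y$, set $A=\big||\tau(y)|-|\tau(y')|\big|$ and $B=|\tau(y)-\tau(y')|$. Then $A\le\min\{B,\epsilon/2\}$ and $B\le\epsilon$. As both $\tau(y)$ and $y-\tau(y)$ are nondecreasing,

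$$d_X(\pi(y),\pi(y'))-|y-y'|=3A-B\in[-\epsilon,\epsilon].$$

Let $G$ be a grid on $Y$ containing $0$. Then $C=\{(\pi(y),u):y\in Y,\ |y-u|\le\eta\}$ and $g=f\circ\pi+\epsilon_f$ have the required properties. The off-diagonal points of $\mathrm{Dgm}_0(g)$ are $(-L+\epsilon_f,\infty)$ and $(-L+\epsilon_f,3\epsilon/2+\epsilon_f)$. For large $L$, the bottleneck distance is $\epsilon_f+3\epsilon/2$. □

## 4. Discussion and conclusion

The stability theorem of [11] follows from two uses of one observation about paths, together with algebraic stability. The two terms of the bound have distinct causes: a path in $G$ may make a detour that costs $3c\epsilon/2$, and an edge of $G$ may create a shortcut that saves $c(\epsilon+w_{\max})/2$. Since the proof never uses uniqueness of paths, the guarantee also holds for compact models with cycles.

Our results concern only 0-dimensional persistence. The optimality statement is about general Lipschitz functions, and we do not claim that the constants in Corollary 2.1 are the best possible for eccentricity or centrality.
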